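# Optimal Stationarity Rates for Vertical Federated Learning in Dynamic Edge/Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how quickly vertical federated learning (VFL) approaches a first-order stationary point when devices, and the features they hold, enter and leave the network. Wang, Chiang, and Poor gave a bound on the squared gradients of the active devices that separates over rounds and devices. Over $R$ global rounds its best average rate is of order $R^{-1/2}$, and it requires bounded gradients and momentum below $0.285$. We prove a separable bound without these two requirements, in which the cost of a device falls with its age. It is attained by adding a checkpoint-based correction to local training. When $M$ devices pass through a network of bounded size, the average rate becomes $O\big(R^{-2/3}+\frac MR\log(1+\sqrt R/M)\big)$. We also prove a matching lower bound. In the standard multi-point oracle model with mean-square smoothness, and under a bound on the noise level, our guarantee is minimax optimal up to a numerical constant for every schedule of entries and permanent exits.

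## I. Introduction

In vertical federated learning (VFL), each device holds some of the features of a common set of data points and trains one block of a joint model [1]–[3]. Devices periodically exchange embeddings through a server and train locally in between. Over an edge/fog network, the set of trainable blocks changes with time, at a pace that depends on the application:

- **Structural Monitoring** uses sensors fixed to bridges or buildings. Replacements are rare, so a sensor has a long time to learn about its own partial gradient.
- **Roadside Perception** fuses the views of passing vehicles. A vehicle may leave after a few rounds, while the roadside server stays.

Wang, Chiang, and Poor [1] measure convergence in such networks by

$$\mathcal G=\sum_{r=0}^{R-1}\sum_{n\in\mathcal N^r}\mathbb E\|\nabla_nF(\Theta^r)\|^2, \tag{1}$$

where $F$ is the global loss, $\Theta^r$ is the model at the start of round $r$, and $\mathcal N^r$ is the active set. Their Theorem 1 bounds (1) by a sum with one term per round and device, which they use for resource allocation. For fixed problem constants, positive noise, and bounded network size, that sum is $\Omega(\sqrt R)$ however the learning rates are chosen. It thus gives the same rate in both applications above. We determine the smallest achievable order of (1) as a function of the entry and exit times.

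### A. Outline and Summary of Contributions

Sec. II reviews earlier work and Sec. III describes the model. Sec. IV contains the convergence bound, Sec. V establishes its optimality, and Sec. VI concludes. Proofs are in the appendices. We make the following contributions.

- *Age-Dependent Separable Bound:* Theorem 1 holds for every schedule, for unbounded gradients, and for every momentum parameter $\rho<1$. It covers the training rule of [1] and a corrected rule that sends no additional messages.
- *Minimax Optimality on Every Schedule:* Theorem 2 matches the resulting bound on (1), with device-specific variances and no logarithmic gap.
- *A Threshold for Device Turnover:* The rate $R^{-1/2}$ can be beaten whenever $o(\sqrt R)$ devices pass through a network of bounded size, and this threshold is sharp (Corollary 1).
- *Short-Lived Devices:* If the loss is uniformly smooth in all blocks jointly, the rate $R^{-2/3}$ is also attainable, up to logarithms, under Poisson entries and Weibull exits (Proposition 1).

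## II. Related Work

### A. Convergence of VFL with Local Training

FedBCD [2] analyzes local steps on stale embeddings. Flex-VFL [3] allows heterogeneous local optimizers through the gradient weights of [4]. In a static network, it already gives a weighted $O(R^{-1/2})$ bound without bounded gradients. The closest work is [1], from which we take the dynamic model and the criterion (1). Ma, Kim, and Brinton [5] bound the gradients of active blocks under view selection, with the usual SGD terms and additional biases. These guarantees do not go below $R^{-1/2}$ at a fixed batch size.

### B. Dynamic Networks

In horizontal FL, entries and exits change the data distribution rather than the set of trainable coordinates [6]. For open multi-agent systems, performance limits are known for average consensus [7], and steady-state errors are known for coordinate descent in resource allocation [8]. We are not aware of an earlier minimax characterization of nonconvex stochastic training in terms of device lifetimes.

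### C. Variance Reduction and Lower Bounds

On a fixed set of variables, SPIDER [9], nested variance reduction [10], and STORM [11] attain the exponent $2/3$, which Arjevani et al. [12] proved optimal. Variance reduction has also been developed for horizontal FL [13] and cyclic block methods [14]. Our correction combines the control variate of SVRG [15] with the STORM recursion, on two time scales in the spirit of [10].

What is new in our upper bound is the treatment of newcomers, which have no gradient history and whose noisy steps disturb the estimators of all other devices. Our lower bound uses [12] for one of its terms. The term caused by entries and exits needs a new construction.

## III. System Model and Preliminaries

### A. Network Properties

The model $\Theta$ has a block $\theta_0$ for the server and a block $\theta_n$ for each of the finitely many devices that ever take part. The global loss is $F(\Theta)=\mathbb E_\xi\,\ell(\Theta;\xi)$, where $\xi$ is a random datum, for instance a uniform element of a finite dataset. We assume $F(\Theta^0)-\inf F\le\Delta$, with $\Delta>0$.

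A block stays at its initial value until its device enters, and at its last value after the device exits. A single function $F$ therefore describes the whole run, as in the telescoping argument of [1]. Fusion weights created for an entrant count as part of its block. If the server keeps training them after the exit, they instead form a further block that never exits.

### B. Dynamic Network Environment

A *schedule* is a sequence of active sets $\mathcal N^0,\dots,\mathcal N^{R-1}$, each containing the server. The *age* $t_n^r\ge1$ of $n\in\mathcal N^r$ is the number of consecutive rounds, up to and including $r$, in which $n$ has been active. Exits are *permanent* if each $n$ is active during a single interval, whose length $T_n$ is its *lifetime*. We write $\sum_{r,n}$ for $\sum_{r<R}\sum_{n\in\mathcal N^r}$.

### C. VFL Mechanics

In round $r$, the network draws a fresh mini-batch of $B$ independent data points. Let $g_n^r(\Theta)$ be the average of $\nabla_n\ell(\Theta;\xi)$ over it. Other unbiased batching schemes are covered by treating the whole batch as one datum and setting $B=1$.

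Each active $n$ takes $\tau=\tau_n^r$ local steps on this same mini-batch:

$$\theta_n^{r,q}=\theta_n^r-\sum_{j<q}c_{qj}\big(g_n^r(\Theta_n^{r,j})+v_n^r\big),\quad 0\le q\le\tau,\qquad \theta_n^{r+1}=\theta_n^{r,\tau}. \tag{2}$$

Here $\Theta_n^{r,j}$ is $\Theta^r$ with block $n$ replaced by $\theta_n^{r,j}$. The coefficients $c_{qj}\ge0$ may depend on $(r,n)$, and satisfy

$$\sum_{j<q}c_{qj}\le\sum_{j<\tau}c_{\tau j}=:a_n^r\qquad(q\le\tau).$$

We call $a_n^r$ the *effective step*. With learning rate $\eta$, this condition holds for:

- SGD with arbitrary weights $w_j\ge0$, where $c_{qj}=\eta w_j$;
- SGD with momentum $0\le\rho<1$, where $c_{qj}=\eta(1-\rho^{q-j})/(1-\rho)$;
- proximal SGD with $0\le\eta\mu\le1$, where $c_{qj}=\eta(1-\eta\mu)^{q-1-j}$.

The update is *plain* if $v_n^r=0$, which is the rule of [1].

To define the alternative, fix an integer $W\ge1$. *Epoch* $k$ consists of rounds $kW,\dots,(k+1)W-1$, and its *checkpoint* is $Y^k=\Theta^{kW}$. Let $\bar g_n^k$ be the average of the functions $g_n^r$ over the epoch. If epoch $k$ is the $j$-th consecutive epoch throughout which $n$ is active, then at its end $n$ computes

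$$u_n^k=\bar g_n^k(Y^k)+(1-\alpha_j)\big(u_n^{k-1}-\bar g_n^k(Y^{k-1})\big),\qquad \alpha_j=\max\Big\{\frac1j,\frac1{BW}\Big\}. \tag{3}$$

The second term is absent for $j=1$. In round $r$ of epoch $k\ge1$, block $n$ is *eligible* if it has been active since round $(k-1)W$. An eligible block may make a *corrected* update, with

$$v_n^r=u_n^{k-1}-g_n^r(Y^{k-1}). \tag{4}$$

The correction costs two extra mini-batch gradients per round. In the protocol of [1], the embeddings of the dataset are synchronized every round, so a device only needs to keep its copies from the last two checkpoints. Throughout, the schedule, the coefficients, and the choice of corrected updates do not depend on the sampled data.

## IV. Theoretical Results

Our analysis rests on the following assumptions.

**Assumption 1** (Mean-Square Smoothness of the Active Gradients). *For every $r$ and all $\Theta,\Theta'$,*

$$\mathbb E_\xi\sum_{n\in\mathcal N^r}\|\nabla_n\ell(\Theta;\xi)-\nabla_n\ell(\Theta';\xi)\|^2\le L^2\|\Theta-\Theta'\|^2.$$

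**Assumption 2** (Unbiased Gradients with Bounded Variance). *For every fixed $\Theta$, we have $\mathbb E g_n^r(\Theta)=\nabla_nF(\Theta)$ and $\mathbb E\|g_n^r(\Theta)-\nabla_nF(\Theta)\|^2\le\sigma_n^2$.*

**Assumption 3** (Smoothness for Repeated Steps). *If $\tau_n^r>1$ for some $r$, then $\nabla_n\ell(\cdot\,;\xi)$ is $L$-Lipschitz in $\theta_n$ for every $\xi$.*

All three follow from the assumptions of [1], with $L$ the largest of the global smoothness constants there. Assumption 1 constrains only the active partial gradients. Thus $L$ may remain bounded even when the joint smoothness constant grows with every entry.

We first reduce a round of local training to one perturbed step.

**Lemma 1** (Local Training in a Global Round). *Let $m_n^r=g_n^r(\Theta^r)+v_n^r$. If $La_n^r\le1/2$, then*

$$\theta_n^{r+1}-\theta_n^r=-a_n^r(m_n^r+e_n^r),\qquad \|e_n^r\|\le2La_n^r\|m_n^r\|.$$

*Proof:* See Appendix A. ∎

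Next we split the error of (3) into a part determined by age and a part caused by the movement of the model.

**Lemma 2** (Error of the Checkpoint Estimators). *Let $\varepsilon_n^k=u_n^k-\nabla_nF(Y^k)$, with $j$ as in (3). There are numbers $J_n^k\ge0$ such that*

$$\mathbb E\|\varepsilon_n^k\|^2\le\frac{2\alpha_j\sigma_n^2}{W}+J_n^k,\qquad \sum_{k,n}J_n^k\le2L^2\sum_{k\ge1}\mathbb E\|Y^k-Y^{k-1}\|^2.$$

*Proof:* See Appendix A. ∎

Lemma 2 explains the use of epochs. Between checkpoints, the sampling errors of newcomers add in quadrature, and their combined effect on an older device is measured with $BW$ data points rather than $B$. This allows newcomers to take the same effective step as everyone else.

**Theorem 1** (Age-Dependent Separable Stationarity Bound). *Let Assumptions 1–3 hold. For any schedule, any integer $W\ge1$, and any effective steps $0\le a_n^r\le1/(8LW)$,*

$$\sum_{r,n}a_n^r\,\mathbb E\|\nabla_nF(\Theta^r)\|^2\le\Lambda:=4\Delta+\sum_{r,n}a_n^r\sigma_n^2\omega_n^r, \tag{5}$$

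*where*

$$\omega_n^r=\begin{cases}9La_n^r&\text{for a plain update},\\[2pt] 16\Big(\dfrac1{W+t_n^r}+\dfrac1{BW^2}\Big)&\text{for a corrected update}.\end{cases}$$

*If $a_n^r=1/(8LW)$ throughout and every eligible update is corrected, then $\mathcal G\le32\Psi(W)$, where*

$$\Psi(W)=L\Delta W+\sum_{r,n}\sigma_n^2\Big(\frac1{W+t_n^r}+\frac1{BW^2}\Big). \tag{6}$$

*Proof:* See Appendix B. ∎

With $W=1$ and plain updates, (5) applies to the unmodified rule of [1] and has the form of the static bound in [3]. The gain in rate comes from the corrected updates. At the common step $1/(8LW)$, a plain update contributes order $\sigma_n^2/W$ to the bound on $\mathcal G$. For a corrected update, this falls to order $\sigma_n^2/(BW^2)$ as the device ages.

No device needs to know when it will exit. The only schedule-dependent tuning is the choice of $W$, and missing the best $W$ by a factor $c$ increases (6) by at most a factor $c^2$.

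**Remark 1** (Lost Updates). An update lost to a link failure or a mid-round exit has $a_n^r=0$. If network events are random and independent of the data, (5) holds conditionally on them. Since $\Theta^r$ does not depend on what happens during round $r$, averaging multiplies each intended weight on the left by its conditional delivery probability. This probability plays the role of the survival factor in [1].

**Remark 2** (Unequal Steps). The unweighted bound of [1] comes from dividing a weighted inequality term by term, which can fail for unequal steps. Take $N\ge4$ devices, no exits, no noise, and one SGD step per round. Let $F$ equal $\theta_1^2/2$ for $|\theta_1|\le1$ and $|\theta_1|-1/2$ otherwise. Start from $\theta_1=2$, with $\eta_1=1/R$ and all other learning rates $1/4$. Then $\mathcal G=R$, whereas the bound of [1] with survival factor one is $3R/N+O(1)$. This is why (5) keeps its weights.

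## V. Optimality in Dynamic Networks

We compare Theorem 1 with all methods in the multi-point oracle model of [12], adapted to a changing active set.

**Definition 1** (Admissible Algorithms). Fix an integer $K\ge3$. An *admissible* algorithm may be randomized, knows the schedule and all constants, and pools all observations at no cost. In round $r$ it draws $B$ data points, one at a time. Before each draw it names at most $K$ points, each obtained from some $\Theta^i$, $i\le r$, by changing blocks in $\mathcal N^r$. It observes $\nabla_n\ell(\cdot\,;\xi)$ at these points for all $n\in\mathcal N^r$. At the end of the round it sets the active blocks arbitrarily.

The rule (2)–(4) with $\tau_n^r=1$ is admissible, and Assumption 3 is then vacuous. Write $\Psi^*=\min_{W\in\mathbb N}\Psi(W)$.

**Theorem 2** (Minimax Stationarity on Every Schedule). *There is a numerical constant $c>0$ with the following property. Fix a schedule with permanent exits and parameters satisfying*

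$$\sum_{n\in\mathcal N^r}\sigma_n^2\le L\Delta\quad\text{for every }r. \tag{7}$$

*Then*

$$c\,\Psi^*\le\inf_{\text{admissible algorithms}}\ \sup_{\text{instances}}\ \mathcal G\le32\,\Psi^*.$$

*The supremum is over all block dimensions, data distributions, and losses that satisfy Assumptions 1–2 and have initial gap at most $\Delta$. If every $T_n\ge\Psi^*/(L\Delta)$, the conclusion remains true when $F$ is also required to be $L$-smooth in all blocks jointly.*

*Proof:* See Appendix C. ∎

Condition (7) says that the mini-batch variance is at most half of $2L\Delta$, the largest possible squared gradient at the start. Since an instance may always use less noise than allowed, (7) does not affect rates in $R$ for networks of bounded size.

**Corollary 1** (Rate as a Function of Turnover). *Fix $L,\Delta,B,N$ and $\sigma_n=\sigma>0$. Suppose that exits are permanent, $M\ge1$ devices take part, and at most $N$ are active at once. Then the corrected rule, with a suitable $W$, achieves*

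$$\frac{\mathcal G}{R}=O\Big(R^{-2/3}+\frac MR\log\Big(1+\frac{\sqrt R}{M}\Big)\Big). \tag{8}$$

*If $M$ divides $R$ and the devices serve one after another for $R/M$ rounds each, then (8) is the minimax rate.*

*Proof:* See Appendix D. ∎

The rate (8) is $R^{-2/3}$ for $M\le R^{1/3}/\log R$. It is $o(R^{-1/2})$ exactly when $M=o(\sqrt R)$, and it is never worse than $R^{-1/2}$.

The Poisson entries of [1] give $M$ of order $R$. In that regime a better rate is still available if the joint smoothness constant stays bounded as devices accumulate.

**Proposition 1** (Short Lifetimes under Joint Smoothness). *In addition to Assumptions 1–3, let $F$ be $L$-smooth in all blocks jointly. Suppose that exits are permanent, $T_n\le T\le R$ for all $n\ne0$, and $\sum_{r,n}\sigma_n^2\le\bar\sigma^2R$. Put $W=\lceil(T^2R)^{1/3}\rceil$. Let the server use the effective step $1/(8LW)$, corrected when eligible. Let all other blocks make plain updates with effective step $1/(8L\max\{W,\sqrt R\})$. Then*

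$$\mathcal G/R=O\big((T/R)^{2/3}\big),$$

*with a constant depending only on $L,\Delta,\bar\sigma$.*

*Proof:* See Appendix E. ∎

Consider Poisson entries, uniformly bounded variances, and Weibull lifetimes with shape parameters bounded away from zero. With probability tending to one, the total lifetime is $O(R)$ and the longest device lifetime is polylogarithmic in $R$. Proposition 1 then gives $R^{-2/3}$ up to logarithms. Theorem 2, applied to the server alone, shows that this exponent is optimal when $\sigma_0>0$.

**Remark 3** (Scope of the Lower Bound). Our construction for the age-dependent term of (6) also satisfies Assumption 3 and allows unlimited reuse of the current mini-batch. The term $1/(BW^2)$ relies on [12], and we prove it necessary only under mean-square smoothness and Definition 1. The lower bound places no limit on the size of the dataset, and faster rates are possible for small datasets. Under uniform joint smoothness, the exact rate for intermediate lifetimes remains open.

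## VI. Conclusion

We have shown that the minimax cumulative stationarity error of VFL in a dynamic network has the order of the separable expression (6), minimized over one integer. Newcomers can follow ordinary local training, while older devices use checkpoints to remove most of their sampling noise. This improves on the rate $R^{-1/2}$ for networks of bounded size with $o(\sqrt R)$ entries, and for short-lived devices under joint smoothness. Since (5) remains separable, it can serve as the convergence term in per-round resource allocation problems such as that of [1].

## References

[1] S. Wang, M. Chiang, and H. V. Poor, "Optimizing server placement for vertical federated learning in dynamic edge/fog networks," arXiv:2605.09813, 2026.

[2] Y. Liu et al., "A communication-efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[3] T. Castiglia, S. Wang, and S. Patterson, "Flexible vertical federated learning with heterogeneous parties," arXiv:2208.12672, 2022.

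[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[5] X. Ma, T. Kim, and C. G. Brinton, "Dynamic view selection for ISCC-enabled vertical federated edge learning," arXiv:2612.15772, 2026.

[6] Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong, "Towards flexible device participation in federated learning," in *Proc. AISTATS*, 2021.

[7] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533, 2020.

[8] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, E. Panteley, and P. Frasca, "Random coordinate descent for resource allocation in open multi-agent systems," arXiv:2205.10259, 2022.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

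[10] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[11] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *Proc. NeurIPS*, 2019.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[13] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," arXiv:2306.16504, 2023.

[14] X. Cai, C. Song, S. J. Wright, and J. Diakonikolas, "Cyclic block coordinate descent with variance reduction for composite nonconvex optimization," arXiv:2212.05088, 2022.

[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

## Appendix A: Proofs of Lemmas 1 and 2

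*Proof of Lemma 1.* We drop the indices $r,n$. If $\tau\le1$ or $a=0$, take $e=0$. Otherwise let $d=\max_{q\le\tau}\|\theta^{q}-\theta^{0}\|$. By Assumption 3, every direction in (2) is within $Ld$ of $m$. Hence $d\le a(\|m\|+Ld)$, which gives $d\le2a\|m\|$. The vector $m+e$ is a convex combination of these directions, so $\|e\|\le Ld\le2La\|m\|$. ∎

*Proof of Lemma 2.* For $j=1$ we have $\mathbb E\|\varepsilon_n^k\|^2\le\sigma_n^2/W$, and we set $J_n^k=0$. For $j\ge2$, write $\nu=\bar g_n^k-\nabla_nF$. Then (3) gives

$$\varepsilon_n^k=(1-\alpha_j)\varepsilon_n^{k-1}+\alpha_j\nu(Y^k)+(1-\alpha_j)\big(\nu(Y^k)-\nu(Y^{k-1})\big).$$

The variables $\varepsilon_n^{k-1},Y^{k-1},Y^k$ are determined before the $BW$ data points of epoch $k$ are drawn. The last two terms are therefore conditionally centered, and

$$\mathbb E\|\varepsilon_n^k\|^2\le(1-\alpha_j)^2\,\mathbb E\|\varepsilon_n^{k-1}\|^2+\frac{2\alpha_j^2\sigma_n^2}{W}+\frac{2I_n^k}{BW},$$

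where $I_n^k=\mathbb E\|\nabla_n\ell(Y^k;\xi)-\nabla_n\ell(Y^{k-1};\xi)\|^2$ for a fresh $\xi$.

We have $(1-\alpha_j)\alpha_{j-1}\le\alpha_j$. Indeed, either $\alpha_{j-1}=\alpha_j$, or $\alpha_{j-1}=1/(j-1)$ and $1-\alpha_j\le(j-1)/j$. Thus $(1-\alpha_j)^2\alpha_{j-1}+\alpha_j^2\le\alpha_j$, and the first claim follows by induction with

$$J_n^k=\Big(1-\frac1{BW}\Big)J_n^{k-1}+\frac{2I_n^k}{BW}.$$

Summing the geometric series gives $\sum_kJ_n^k\le2\sum_kI_n^k$. For fixed $k$, all blocks concerned lie in $\mathcal N^{kW}$, so Assumption 1 yields $\sum_nI_n^k\le L^2\mathbb E\|Y^k-Y^{k-1}\|^2$. ∎

## Appendix B: Proof of Theorem 1

We suppress the indices $r,n$ inside sums. Let $G=\nabla_nF(\Theta^r)$, let $\bar m$ be the conditional mean of $m$ given the data of earlier rounds, and let $\zeta=m-\bar m$. Define

$$U_r=\sum_na\,\mathbb E\|\bar m\|^2,\qquad V_r=L\sum_na^2\,\mathbb E\|\zeta\|^2,$$

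$$S=\sum_{r,n}a\,\mathbb E\|G\|^2,\qquad Z=\sum_{r,n}a\,\mathbb E\|\bar m-G\|^2.$$

Put $U=\sum_rU_r$, $V=\sum_rV_r$, and $D=\frac98U+3V$. These quantities are finite, by induction over rounds using Assumptions 1–2 and Lemma 1.

**Descent.** Since $La\le1/8$, Lemma 1 gives

$$L\sum_na^2\mathbb E\|m\|^2\le\frac{U_r}8+V_r,\qquad \sum_na\,\mathbb E\|e\|^2\le\frac{U_r}{16}+\frac{V_r}2. \tag{9}$$

By Assumption 1 and Jensen's inequality, $F$ is $L$-smooth in the blocks of $\mathcal N^r$. Hence

$$\begin{aligned}
\mathbb E[F(\Theta^{r+1})-F(\Theta^r)]
&\le\sum_n\mathbb E\Big[-a\langle G,\bar m+e\rangle+\frac{La^2}2\|m+e\|^2\Big]\\
&\overset{(a)}\le\sum_n\mathbb E\Big[-\frac a4\|G\|^2-\frac a2\|\bar m\|^2+\frac a2\|\bar m-G\|^2+a\|e\|^2+La^2\|m\|^2\Big],
\end{aligned}$$

where $(a)$ uses the polarization identity, $|\langle G,e\rangle|\le\frac14\|G\|^2+\|e\|^2$, and $\|e\|\le\frac14\|m\|$. Summing over $r$ and applying (9),

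$$\mathbb EF(\Theta^R)-F(\Theta^0)+\frac S4\le-\frac5{16}U+\frac32V+\frac Z2. \tag{10}$$

**Movement of the model.** Let $r'\le r\le r'+2W$. Split each update into $-a(\bar m+e)$ and $-a\zeta$. Then

$$\begin{aligned}
L\,\mathbb E\|\Theta^r-\Theta^{r'}\|^2
&\overset{(b)}\le\sum_{i=r'}^{r-1}\Big(8LW\sum_na^2\,\mathbb E\big[\|\bar m\|^2+\|e\|^2\big]+2V_i\Big)\\
&\overset{(c)}\le\sum_{i=r'}^{r-1}\Big(\frac98U_i+3V_i\Big).
\end{aligned} \tag{11}$$

Step $(b)$ applies Cauchy–Schwarz to the first parts and orthogonality of martingale differences to the second. Step $(c)$ uses $8LWa\le1$ and (9).

Let $k(r)=\lfloor r/W\rfloor$. Counting how often each round $i$ occurs in (11) gives

$$L\sum_{k\ge1}\mathbb E\|Y^k-Y^{k-1}\|^2\le D,\qquad L\sum_{r\ge W}\mathbb E\|\Theta^r-Y^{k(r)-1}\|^2\le2WD. \tag{12}$$

**Variance and bias.** For a plain update, $\bar m=G$ and $\mathbb E\|\zeta\|^2\le\sigma_n^2$. For a corrected update in epoch $k$, we have $\bar m-G=\varepsilon_n^{k-1}$, and $\zeta$ is the centered version of $g_n^r(\Theta^r)-g_n^r(Y^{k-1})$. By Assumption 1, the corrected updates of round $r$ therefore satisfy $\sum_n\mathbb E\|\zeta\|^2\le L^2\mathbb E\|\Theta^r-Y^{k-1}\|^2$.

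Let

$$V_0=L\sum_{\text{plain}}a^2\sigma_n^2,\qquad Z_0=\sum_{\text{corrected}}\frac{2a\alpha_j\sigma_n^2}{W},$$

where $j$ is the index of the estimator in use. Each estimator is used in at most $W$ rounds. Lemma 2 and (12) now give

$$V\le V_0+\frac{2WD}{64W^2}\le V_0+\frac D{32},\qquad Z\le Z_0+\frac1{8L}\sum_{k,n}J_n^k\le Z_0+\frac D4. \tag{13}$$

**Combining the estimates.** The first inequality in (13) implies $\frac{29}{32}D\le\frac98U+3V_0$, so

$$D\le\frac54U+\frac{10}3V_0. \tag{14}$$

By (13), the right side of (10) is at most $-\frac5{16}U+\frac32V_0+\frac12Z_0+\frac{11}{64}D$. Inserting (14) yields

$$\mathbb EF(\Theta^R)-\inf F+\frac S4+\frac{25}{256}U\le\Delta+\frac94V_0+\frac{Z_0}2. \tag{15}$$

A block whose estimator has index $j$ has age $t<(j+2)W$. Hence $W+t\le4jW$ and

$$\frac{\alpha_j}W\le\frac4{W+t}+\frac1{BW^2}.$$

The right side of (15) is thus at most $\Lambda/4$, which proves (5).

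For the second assertion, a block that is not eligible has age $t<2W$. Its cost is $\omega=9/(8W)\le16/(W+t)$. Dividing (5) by the common step $1/(8LW)$ gives $\mathcal G\le32\Psi(W)$. ∎

We record two consequences for Appendix E. The first follows from (15) applied to shorter horizons, and the second from (14), (15), and $V_0\le\Lambda/9$:

$$\mathbb EF(\Theta^r)-\inf F\le\Lambda/4\quad(r\le R),\qquad D\le4\Lambda. \tag{16}$$

## Appendix C: Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we take $\Theta^0=0$. It suffices to bound $\mathcal G$ from below on average over a random instance.

### A. Reduction to Two Cases

Let $C(W)=\Psi(W)-L\Delta W$, which is nonincreasing in $W$. Let $W_*$ be the least positive integer with $C(W_*)\le L\Delta W_*$. Then $\Psi^*\le2L\Delta W_*$. If $W_*=1$, the loss $\frac L2(\theta_0-\sqrt{2\Delta/L})^2$ gives $\mathcal G\ge2L\Delta\ge\Psi^*$ from round $0$ alone.

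Otherwise fix $W=W_*-1$. Then $C(W)>L\Delta W$, and monotonicity of $C$ gives

$$L\Delta W\le\Psi^*\le4L\Delta W. \tag{17}$$

Put $h_n=\sum_{t=1}^{T_n}(W+t)^{-1}$, so that $h_n\ge\frac12\min\{1,T_n/W\}$. Call $n$ *long-lived* if $T_n\ge BW^2$. Every other block satisfies $T_n/(BW^2)\le2h_n$. Consequently, at least one of the following holds:

$$\text{(I)}\ \ \sum_n\sigma_n^2h_n\ge\frac{L\Delta W}4,\qquad\qquad \text{(II)}\ \sum_{n\text{ long-lived}}\frac{\sigma_n^2T_n}{BW^2}\ge\frac{L\Delta W}4.$$

In each case we show $\mathcal G=\Omega(L\Delta W)$.

### B. Case (I): The Cost of Entries and Exits

We give each block an unknown slope, which it must estimate in order to be stationary. All blocks share one budget $\Delta$ for decreasing the loss, and we show that they are unlikely to exhaust it.

**The instance.** Let $\kappa=2^{-9}$. Multiply all $\sigma_n^2$ by a common factor, at most $4\kappa$, to obtain numbers $s_n$ with $\sum_ns_nh_n=\kappa L\Delta W$. The loss will not depend on blocks with $s_n=0$, and we ignore them. Put $\beta_n^2=s_n/W$. By (7) and the lower bound on $h_n$,

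$$\sum_{n\in\mathcal N^r}\beta_n^2\le\frac{4\kappa L\Delta}W,\qquad \sum_n\beta_n^2\min\Big\{1,\frac{T_n}W\Big\}\le2\kappa L\Delta,\qquad \sum_n\beta_n^2\le2\kappa L\Delta W. \tag{18}$$

All blocks are scalar. Draw independent slopes $b_n$ uniformly from $[-\beta_n,\beta_n]$. Define $\phi_n$ by $\phi_n(0)=0$, with $\phi_n'(x)$ equal to $Lx/2$ clipped to $[-\beta_n,\beta_n]$. Define $H$ by $H(0)=0$, with $H'=1$ on $[-\Delta/2,\infty)$, $H'=0$ on $(-\infty,-3\Delta/2]$, and $H'$ affine in between. Set

$$P(\Theta)=\sum_n\big(\phi_n(\theta_n)-b_n\theta_n\big),\qquad \ell(\Theta;\xi)=H(P(\Theta))-\sum_n\xi_n\theta_n,$$

where the $\xi_n$ are independent centered Gaussians of variance $Bs_n$.

Then $F=H\circ P$ satisfies $F(0)=0$ and $F\ge-\Delta$, and Assumption 2 holds. Moreover, $|\partial_nP|\le2\beta_n$, the gradient $\nabla P$ is $L/2$-Lipschitz, and $H'$ is $1/\Delta$-Lipschitz with values in $[0,1]$. By (18), for every $\xi$ the active part of $\nabla\ell$ has Lipschitz constant at most

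$$\frac L2+\frac4\Delta\Big(\sum_{n\in\mathcal N^r}\beta_n^2\Big)^{1/2}\Big(\sum_n\beta_n^2\Big)^{1/2}\le\frac L2+4\sqrt8\,\kappa L\le L.$$

This verifies Assumption 1. If every $T_n\ge\Psi^*/(L\Delta)$, then every $T_n\ge W$ by (17). In that case (18) gives $\sum_n\beta_n^2\le2\kappa L\Delta$, and the full gradient has Lipschitz constant at most $L/2+8\kappa L\le L$.

**A comparison run.** Run the algorithm also on the loss in which $H$ is replaced by the identity, with the same slopes, data, and internal randomness. In this run the observed partial gradients are $\phi_n'(\theta_n)-(b_n+\xi_n)$.

Let $\mathcal D$ consist of the internal randomness and, for each $n$, the $BT_n$ values $b_n+\xi_n$ drawn during its lifetime. The comparison run is a function of $\mathcal D$. Given $\mathcal D$, the slopes are independent.

The posterior mean $\hat b_n=\mathbb E[b_n\mid\mathcal D]$ depends only on the average $y$ of the values for block $n$. Given $b_n$, this average is Gaussian with mean $b_n$ and variance $v=s_n/T_n$. As a function of $y$, the posterior mean is odd and has derivative $\operatorname{Var}(b_n\mid y)/v\le\beta_n^2/v=T_n/W$. Hence $\mathbb E\hat b_n^2\le(T_n/W)^2(\beta_n^2+v)$. Together with $|\hat b_n|\le\beta_n$, this gives

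$$\mathbb E\hat b_n^2\le2\beta_n^2\min\{1,T_n/W\}. \tag{19}$$

**Exited blocks gain little.** Let $x_n$ be the final value of block $n$ in the comparison run, and let $z_n$ be $x_n$ clipped to $[-2\beta_n/L,2\beta_n/L]$. The function $\phi_n(x)-b_nx$ does not decrease as $x$ moves away from this interval. Therefore

$$\phi_n(x_n)-b_nx_n\ge\frac L4z_n^2-b_nz_n\ge-X_n-\frac{2\hat b_n^2}L,\qquad X_n:=(b_n-\hat b_n)z_n-\frac L8z_n^2. \tag{20}$$

By (18), (19), and Markov's inequality,

$$\Pr\Big(\sum_n2\hat b_n^2/L\ge\Delta/8\Big)\le64\kappa=\frac18.$$

Let $\lambda=32/\Delta$, so that $\lambda\beta_n^2\le L/4$ by (18). Hoeffding's lemma gives

$$\mathbb E[e^{\lambda X_n}\mid\mathcal D]\le\exp\big(\lambda^2\beta_n^2z_n^2/2-\lambda Lz_n^2/8\big)\le1.$$

Order the blocks by exit time. Given $\mathcal D$, the partial products of the $e^{\lambda X_n}$ form a nonnegative supermartingale. By its maximal inequality, some partial sum of the $X_n$ reaches $\Delta/8$ with probability at most $e^{-4}$. Thus, on an event $\mathcal E$ of probability at least $3/4$, the left sides of (20) sum to at least $-\Delta/4$ over every initial segment of this order.

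**The two runs agree on $\mathcal E$.** Consider a query or model of the comparison run in round $r$, derived from $\Theta^i$. Its blocks are of three kinds:

- Blocks that exited before round $i$ have their final values. On $\mathcal E$ they contribute at least $-\Delta/4$ to $P$.
- Each block of $\mathcal N^i\cup\mathcal N^r$ contributes at least $-\beta_n^2/L$. By (18), their total is at least $-8\kappa\Delta$.
- All remaining blocks are zero.

Hence $P>-\Delta/2$ at all these points, and there the two losses have the same gradients. By induction over the draws, the runs coincide on $\mathcal E$. On this event, $\nabla_nF(\Theta^r)=\phi_n'(\theta_n^r)-b_n$.

**Estimation error.** Let block $n$ have age $t$ in round $r$. In the comparison run, $\phi_n'(\theta_n^r)$ depends on at most the first $Bt$ observations of $b_n$, and on variables independent of these observations and of $b_n$. By sufficiency, it is a randomized function of their average, whose noise variance is $v=s_n/t$.

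Let $p_v$ be the centered Gaussian density of variance $v$. For $\delta>0$,

$$\Pr\big(|\phi_n'(\theta_n^r)-b_n|<\delta\big)\le\frac{2\delta}{2\beta_n}\int\sup_{|b|\le\beta_n}p_v(y-b)\,dy=\frac\delta{\beta_n}\Big(1+\frac{2\beta_n}{\sqrt{2\pi v}}\Big)\le\delta\,\frac{\sqrt W+\sqrt t}{\sqrt{s_n}}.$$

For $\delta^2=s_n/(8(W+t))$, this is at most $1/2$. Intersecting the complementary event with $\mathcal E$, the true run has $|\nabla_nF(\Theta^r)|\ge\delta$ with probability at least $1/4$. Summing over rounds and blocks,

$$\mathcal G\ge\frac1{32}\sum_ns_nh_n=2^{-14}L\Delta W.$$

### C. Case (II): Long-Lived Blocks

We use the following special case of Theorem 3 of [12], in the form for gradients of sample losses given in Sec. 5 of that paper.

**Lemma 3** (Arjevani et al. [12]). *There is a numerical $c_0\in(0,1)$ with the following property. Let $K\ge1$, $L,\delta,\varsigma>0$, and $0<\epsilon\le c_0\min\{\varsigma,L\delta/\varsigma\}$. In some dimension there is a distribution over sample losses $f(x;z)$, with means $\bar f$, such that:*

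1. *$\bar f(0)-\inf\bar f\le\delta$, and $\nabla f(x;z)$ is unbiased with variance at most $\varsigma^2$;*
2. *$\mathbb E_z\|\nabla f(x;z)-\nabla f(x';z)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$;*
3. *$\mathbb E\|\nabla\bar f(\hat x)\|\ge\epsilon$ for every point $\hat x$ that a randomized algorithm produces from at most $c_0L\delta\varsigma/\epsilon^3$ samples, each evaluated at $K$ points chosen before it is drawn.*

Multiply the variances $\sigma_n^2$ of the long-lived blocks by a common factor, at most one, to obtain numbers $s_n$ for which (II) is an equality. For each long-lived block with $s_n>0$, set

$$\varsigma_n^2=Bs_n,\qquad \delta_n=\frac{s_nT_n}{LBW^3},\qquad \epsilon_n=\frac{c_0}W\sqrt{\frac{s_n}B}.$$

Then $\sum_n\delta_n=\Delta/4$. Since $T_n\ge BW^2$, we have $\epsilon_n\le c_0\min\{\varsigma_n,L\delta_n/\varsigma_n\}$. The sample threshold in Lemma 3 equals $BT_n/c_0^2\ge BT_n$.

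Draw independent instances $f_n$ from Lemma 3, and let $\ell(\Theta;\xi)=\sum_nf_n(\theta_n;\xi_n)$ with independent components $\xi_n$. This loss satisfies Assumptions 1–2, has initial gap at most $\Delta$, and has a jointly $L$-smooth mean.

Fix $n$, and regard the instances and data of all other blocks as internal randomness. Information about $f_n$ arrives only during the lifetime of $n$, through at most $BT_n$ samples. Lemma 3 and Jensen's inequality give $\mathbb E\|\nabla_nF(\Theta^r)\|^2\ge\epsilon_n^2$ in each of its active rounds. Hence

$$\mathcal G\ge\sum_nT_n\epsilon_n^2=c_0^2L\Delta W/4.$$

Together with (17), the two cases prove the theorem. ∎

## Appendix D: Proof of Corollary 1

We have $\sum_{t\le T}(W+t)^{-1}\asymp\log(1+T/W)$. The server has lifetime $R$, and the device lifetimes sum to at most $NR$. By concavity of the logarithm,

$$\Psi(W)=O\Big(W+\frac R{W^2}+M\log\Big(1+\frac R{MW}\Big)\Big). \tag{21}$$

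If $M\ge\sqrt R$, choose $W=\lceil\sqrt R\rceil$. Otherwise choose $W=\lceil\max\{R^{1/3},M\}\rceil$ and use $\log(1+R/M^2)\le2\log(1+\sqrt R/M)$. In both cases Theorem 1 gives (8).

When all device lifetimes equal $R/M$, the estimate (21) is two-sided. We always have $W+R/W^2\ge R^{1/3}$. If $W\le\sqrt R$, the last term of (21) is at least $M\log(1+\sqrt R/M)$. If $W>\sqrt R$, the first term is at least this large. Theorem 2 now gives the lower bound, after reducing $\sigma^2$ to $\min\{\sigma^2,L\Delta/2\}$ so that (7) holds. ∎

## Appendix E: Proof of Proposition 1

Since $W\ge R^{1/3}$, the server contributes $O(W^{-1}\log(1+R/W)+R/W^3)=O(1)$ to $\Lambda$. The other blocks contribute $9L\sum(a_n^r)^2\sigma_n^2=O(1)$. Thus $\Lambda=O(1)$, and by (5) the server's part of $\mathcal G$ is $O(W)$.

Let $\Gamma^k=\nabla F(Y^k)$ be the full gradient, including inactive blocks. Joint smoothness gives $\|\nabla F\|^2\le2L(F-\inf F)$. By (12) and (16),

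$$\mathbb E\|\Gamma^k\|^2=O(1),\qquad \sum_{k\ge1}\mathbb E\|\Gamma^k-\Gamma^{k-1}\|^2\le LD=O(1).$$

Telescoping each $\|\Gamma_n^k\|^2$ and applying Cauchy–Schwarz over $n$ gives

$$\sum_n\max_k\|\Gamma_n^k\|^2\le\|\Gamma^0\|^2+\sum_{k\ge1}\|\Gamma^k-\Gamma^{k-1}\|\,\|\Gamma^k+\Gamma^{k-1}\|.$$

As $W\le R$, there are at most $2R/W$ checkpoints. A second application of Cauchy–Schwarz shows that the right side has expectation $O(\sqrt{R/W})$.

Each block $n\ne0$ is active for at most $T$ rounds. The part of $\mathcal G$ due to these blocks is therefore at most

$$2T\,\mathbb E\sum_n\max_k\|\Gamma_n^k\|^2+2L^2\sum_r\mathbb E\|\Theta^r-Y^{k(r)}\|^2=O\big(T\sqrt{R/W}+W\big),$$

where (11) bounds the second term by $2LWD$. Finally, $W^3\ge T^2R$ implies $T\sqrt{R/W}\le W$. Hence $\mathcal G=O(W)=O\big((T^2R)^{1/3}\big)$. ∎
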